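# UNIVERSAL UNBIASEDNESS OF DELTA ESTIMATORS: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vidal-Sanz and Delgado (2004, Theorem 2.2) list four conditions under which the bias of a delta estimator should vanish for every density in $L_p(\mu)$, $1\le p<\infty$. We show that, as printed, the statement holds for all kernels only when $\mu$ has compact support. For any $\mu$ finite on compact sets, we prove that under the four conditions the conclusion is equivalent to one further condition, which concerns mass at infinity. The proof rests on a single identity for indicator functions. It applies to uniformly bounded linear operators and uses neither continuous functions nor positivity.

*Key words and phrases:* Delta estimators, approximate identities, universal consistency, localization.

## 1. Introduction

Let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R^d$, fix $1\le p<\infty$, and write $\|\cdot\|_p$ for the norm of $L_p(\mu)$. We observe independent points $X_1,\dots,X_n$ from a law $P$ with density $f=dP/d\mu\in L_p(\mu)$. A *delta estimator* of $f$ has the form

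$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_{m_n}(x,X_i).$$

The kernels $K_m$ are real Borel functions indexed by a directed set $\mathbb I$, and $m_n$ eventually exceeds each element of $\mathbb I$.

DEFINITION 1.1. The estimator is *weakly* (*strongly*) *universally consistent* if $\|\widehat f_n-f\|_p\to0$ in probability (almost surely) for every density $f\in L_p(\mu)$.

These estimators go back to Whittle (1958). Walter and Blum (1979) characterized their asymptotic unbiasedness for continuous densities. Universal results for kernel estimators and histograms are collected in Devroye and Györfi (1985). Vidal-Sanz and Delgado (2004), cited below as VD, treat the whole class through the bound

$$\|\widehat f_n-f\|_p\le\|E\widehat f_n-f\|_p+\|\widehat f_n-E\widehat f_n\|_p. \tag{1.1}$$

Their main result, Theorem 2.2, concerns the first term, the *bias*. The second term, the *variation*, is handled by laws of large numbers.

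The purpose of this paper is to give a simpler proof of that result. The printed statement cannot be proved, because it is false: a kernel estimator whose bandwidth tends to infinity satisfies all its hypotheses. We identify the missing condition and show that it is necessary as well as sufficient. Our version therefore yields the conclusion of VD in every case where their hypotheses hold and the conclusion is true. When $\mu$ has compact support, it is exactly their theorem.

The simplest earlier argument we know for results of this kind is the one behind Korovkin's theorem; see Altomare (2010, proofs of Theorems 3.2 and 3.10). VD follow the same route. One approximates $f$ by a continuous function, invokes uniform continuity, splits the integral into near and far parts, and bounds both by a positive operator. We replace these steps by identity (5.1). As a result, only the operators themselves need to be bounded, and not those with kernel $|K_m|$.

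Several ingredients are borrowed. Testing kernels on intervals goes back to Lebesgue (1909), and VD test histograms on simple functions. Expressing locality through pairs of separated sets is familiar from Kasparov's lemma (Higson and Roe (2000), 5.4.7). Shrinking neighbourhoods of a closed set are used as in the portmanteau theorem. The passage from a dense set to the whole space is the usual Banach–Steinhaus argument, which is Theorem 2.1 in VD. We have not found the correction or the proof by (5.1) elsewhere.

Section 2 deals with the bias. Section 3 adds the standard bounds on the variation that lead to consistency. Section 4 contains some remarks, and all proofs are in Section 5.

## 2. Universal asymptotic unbiasedness

A net $\{\alpha_m\}_{m\in\mathbb I}$ of linear operators on $L_p(\mu)$ is an *approximate identity* if $\|\alpha_m(g)-g\|_p\to0$ for every $g\in L_p(\mu)$. For a nonempty compact set $A$ and $\delta>0$, let
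$$A^\delta=\{x:\operatorname{dist}(x,A)\le\delta\},$$
which is again compact.

THEOREM 2.1. *Let $\mu$ be finite on compact sets, and let $\{\alpha_m\}$ be linear operators on $L_p(\mu)$ with $\sup_m\|\alpha_m\|<\infty$. They form an approximate identity if and only if, for every nonempty compact $A$ and every $\delta>0$,*

L.1. $\lim_m\|1_{(A^\delta)^c}\,\alpha_m(1_A)\|_p=0$,

L.2. $\lim_m\|1_A\,[\alpha_m(1_{A^\delta})-1]\|_p=0$.

Each condition examines the image of an indicator only at distance at least $\delta$ from its jumps. Nothing is assumed near the jumps.

For a delta estimator we put
$$\alpha_m(g)(x)=\int K_m(x,z)g(z)\,\mu(dz),$$
and we write $|\alpha|_m$ for the operator with kernel $|K_m|$. The hypotheses of VD are as follows.

A.1. The operators $|\alpha|_m$ are uniformly bounded on $L_p(\mu)$.

A.2. The integral $\alpha_m(1)(x)$ exists for $\mu$-almost every $x$, and $\lim_m\|\alpha_m(1)-1\|_p=0$.

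A.3. The measure $\mu$ is finite on compact sets.

A.4. For each compact $C$ and each $\delta>0$,
$$\lim_m\Big\|1_C(x)\int_{\{z\in C:\,|x-z|>\delta\}}|K_m(x,z)|\,\mu(dz)\Big\|_p=0.$$

Under A.1 we have $E\widehat f_n=\alpha_{m_n}(f)$. Theorem 2.2 of VD asserts that A.1–A.4 make $\{\alpha_m\}$ an approximate identity.

*Example 1.* Let $\mu$ be Lebesgue measure $\lambda$ on $\mathbb R$, and for $m\in\mathbb N$ take
$$K_m(x,z)=\frac1{2m}\,1_{\{|x-z|\le m\}}.$$
Each $\alpha_m$ is a positive contraction with $\alpha_m(1)=1$. The norm in A.4 is at most $\lambda(C)^{1+1/p}/(2m)$. Hence A.1–A.4 hold. However, for the density $f=1_{[0,1]}$ we have $0\le\alpha_m(f)\le1/(2m)$, so that $\|\alpha_m(f)-f\|_p\ge1-1/(2m)$.

The error is in the proof of Lemma 5.2 of VD. There $h(x,z)=f(z)-f(x)$ is said to have compact support when $f$ does. In fact $h(x,z)=-f(x)$ for every $z$ outside the support of $f$. Condition A.4 says nothing about mass carried to or from infinity, and this mass has to be controlled. Let $D_r$ be the closed ball of radius $r$ about the origin.

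A.5. For each compact $A$,
$$\lim_{r\to\infty}\limsup_m\Big(\|1_{D_r^c}\,\alpha_m(1_A)\|_p+\|1_A\,\alpha_m(1_{D_r^c})\|_p\Big)=0.$$

THEOREM 2.2. *Assume* A.1–A.4. *Then $\{\alpha_m\}$ is an approximate identity if and only if* A.5 *holds. The same is true if the norm in* A.2 *is replaced by that of $L_\infty(\mu)$.*

In the following cases A.5 needs no separate verification.

COROLLARY 2.1. *Under* A.1–A.3, *each of the following conditions makes $\{\alpha_m\}$ an approximate identity.*

(a) A.4 *holds and $\mu$ has compact support.*

(b) *For each compact $C$ and each $\delta>0$,*
$$\lim_m\Big\|\int_{\{|x-z|>\delta\}}\max\{1_C(x),1_C(z)\}\,|K_m(x,z)|\,\mu(dz)\Big\|_p=0.$$

(c) *For some $s>0$, $\lim_m\big\|\int|x-z|^s|K_m(x,z)|\,\mu(dz)\big\|_p=0$.*

Condition (b) is A.4 with only one of the two variables confined to $C$. Condition (c) includes A.4′ of VD, so their conclusion under A.4′ stands. Case (a) extends to no other measure, finite or infinite.

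PROPOSITION 2.1. *Suppose that $\mu$ satisfies* A.3 *and has unbounded support. Then there are a sequence of kernels satisfying* A.1–A.4 *and a density $f\in L_p(\mu)$ such that $\alpha_m(f)$ does not converge to $f$.*

For the usual estimators, L.1 and L.2 can be checked directly.

### 2.1 *Singular integral estimators*

Take $\mu=\lambda$ on $\mathbb R^d$ and $K_m(x,z)=k_m(z-x)$.

PROPOSITION 2.2. *Suppose that $\sup_m\int|k_m|<\infty$, that $\int k_m\to1$, and that $\int_{|u|>\delta}|k_m(u)|\,du\to0$ for every $\delta>0$. Then $\{\alpha_m\}$ is an approximate identity.*

### 2.2 *Histograms*

Let each $m$ label a countable Borel partition of $\mathbb R^d$ into bounded cells $Q$, and put

$$H_m(x,z)=\sum_{Q:\,\mu(Q)>0}\frac{1_Q(x)1_Q(z)}{\mu(Q)}. \tag{2.1}$$

PROPOSITION 2.3. *If* A.3 *holds and the supremum of the cell diameters tends to zero, then the kernels* (2.1) *define an approximate identity.*

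## 3. Universal convergence of the variation term

The results in this section are standard. They are $L_p$ versions of Theorems 3.1–3.3 of VD, included to complete the proof of consistency. We assume A.1, fix a density $f\in L_p(\mu)$, and write
$$V_n=\widehat f_n-E\widehat f_n,\qquad Z_n=K_{m_n}(\cdot,X_1),\qquad\gamma=\min(p,2).$$

### 3.1 *Convergence in mean*

THEOREM 3.1. *Either of the following conditions implies $E\|V_n\|_p\to0$.*

B.1. $E\|Z_n\|_p^\gamma=o(n^{\gamma-1})$.

B.2. *$p\le2$, $E[Z_n(x)^2]=o(n)$ for $\mu$-almost every $x$, and $\sup_nE|V_n(x)|^p$ is $\mu$-integrable.*

### 3.2 *Strong convergence*

THEOREM 3.2. *Suppose that $\|Z_n\|_p\le M_n$ almost surely, where the positive constants $M_n$ satisfy $\sum_n\exp(-cn/M_n^2)<\infty$ for every $c>0$. If $\|V_n\|_p\to0$ in probability, then $\sum_nP(\|V_n\|_p>t)<\infty$ for every $t>0$. In particular, $\|V_n\|_p\to0$ almost surely.*

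Bounded sequences $M_n$ qualify. VD require the series to converge only for $c=1$, but the concentration argument uses every $c>0$.

COROLLARY 3.1. *Assume* A.1–A.5. *If* B.1 *or* B.2 *holds for each density in $L_p(\mu)$, then $\widehat f_n$ is weakly universally consistent. If the bound in Theorem* 3.2 *also holds for each such density, then $\widehat f_n$ is strongly universally consistent.*

## 4. Final remarks

Theorem 2.1 requires less than A.1. For example, trigonometric projections on $L_2[-\pi,\pi]$ have norm one, whereas $|\alpha|_m(1)$ is the Lebesgue constant, which is unbounded in $m$.

For a *sequence* of bounded operators, the uniform bound in Theorem 2.1 is itself necessary, by the Banach–Steinhaus theorem. That bound, L.1 and L.2 then characterize approximate identities. For general nets the bound is not necessary, as $\alpha_m(g)=(1+1/m)g$ with $m\in(0,\infty)$ shows. The necessity assertion in Theorem 2.1 of VD should therefore be read for sequences.

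Neither term of A.5 can be omitted in general. In Example 1 with $p>1$, the first term tends to zero. In the example constructed for Proposition 2.1, the second term vanishes for large $r$ and $m$.

## 5. Proofs

### 5.1 *Proofs of Section 2*

We use one fact from measure theory: if $\mu$ is finite on compact sets, then indicators of compact sets span a dense subspace of $L_p(\mu)$. Indeed, integrable simple functions are dense, and a Borel set of finite measure contains compact sets of almost the same measure (Rudin (1987), Theorems 3.13 and 2.18).

PROOF OF THEOREM 2.1. Assume L.1 and L.2, and let $M=\sup_m\|\alpha_m\|$. Fix a nonempty compact $A$ and $\delta>0$, and put
$$B=A^\delta,\qquad C=B^\delta,\qquad S=C\setminus A.$$
Then

$$\alpha_m(1_A)-1_A=1_{B^c}\,\alpha_m(1_A)+1_B\,[\alpha_m(1_C)-1]+1_B\,[1_S-\alpha_m(1_S)]. \tag{5.1}$$

Outside $B$, both sides equal $\alpha_m(1_A)$. On $B$, the identity follows from $1_A=1_C-1_S$ and $1_C=1$.

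The first term on the right tends to zero by L.1. The second tends to zero by L.2 applied to $B$. The third has norm at most $(M+1)\mu(S)^{1/p}$. Since $S\subset A^{2\delta}\setminus A$,
$$\limsup_m\|\alpha_m(1_A)-1_A\|_p\le(M+1)\,\mu(A^{2\delta}\setminus A)^{1/p}.$$
As $\delta\downarrow0$, the sets $A^{2\delta}\setminus A$ have finite measure and decrease to the empty set. Thus $\alpha_m(1_A)\to1_A$.

Consequently, for any $g\in L_p(\mu)$ and any linear combination $h$ of indicators of compact sets,
$$\limsup_m\|\alpha_m(g)-g\|_p\le(M+1)\|g-h\|_p.$$
The right side can be made arbitrarily small, which proves sufficiency.

For necessity, multiply $\alpha_m(1_A)\to1_A$ by $1_{(A^\delta)^c}$, and multiply $\alpha_m(1_{A^\delta})\to1_{A^\delta}$ by $1_A$. ∎

PROOF OF THEOREM 2.2. By A.1 and $|\alpha_m(g)|\le|\alpha|_m(|g|)$, the operators $\alpha_m$ are uniformly bounded. By A.3, either form of A.2 gives $\|1_A[\alpha_m(1)-1]\|_p\to0$ for compact $A$.

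Assume A.5. Given $A$ and $\delta$, take $r$ so large that $D_r\supset A^\delta$. Let $\varepsilon_m\to0$ be the norm in A.4 for $D_r$ and $\delta$. Split $(A^\delta)^c$ into $D_r\setminus A^\delta$ and $D_r^c$. Every point of the first piece lies at distance greater than $\delta$ from $A$, so
$$\|1_{(A^\delta)^c}\,\alpha_m(1_A)\|_p\le\varepsilon_m+\|1_{D_r^c}\,\alpha_m(1_A)\|_p,$$
$$\|1_A[\alpha_m(1_{A^\delta})-1]\|_p\le\|1_A[\alpha_m(1)-1]\|_p+\varepsilon_m+\|1_A\,\alpha_m(1_{D_r^c})\|_p.$$
Take the upper limit in $m$ and then let $r\to\infty$. This gives L.1 and L.2, and Theorem 2.1 applies.

Conversely, let $\{\alpha_m\}$ be an approximate identity and let $D_r\supset A$. Then $1_{D_r^c}\alpha_m(1_A)\to0$, and
$$1_A\,\alpha_m(1_{D_r^c})=1_A[\alpha_m(1)-1]-1_A[\alpha_m(1_{D_r})-1_{D_r}]\to0.$$
Hence A.5 holds. ∎

PROOF OF COROLLARY 2.1. In case (a), $\mu(D_r^c)=0$ for large $r$, so both terms of A.5 vanish. Condition (b) implies A.4. Moreover, when $D_r\supset A^1$, each term of A.5 is bounded by the norm in (b) with $C=A$ and $\delta=1$. Finally, (c) implies (b) because $1_{\{|x-z|>\delta\}}\le\delta^{-s}|x-z|^s$. ∎

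PROOF OF PROPOSITION 2.1. Let $H_m$ be the kernel (2.1) for the grid of half-open cubes of side $1/m$, and let $\beta_m$ be its operator. It is a positive contraction with $\beta_m(1)=1$ almost everywhere. By Proposition 2.3, whose proof below is independent of this one, $\{\beta_m\}$ is an approximate identity.

Choose disjoint compact sets $F,G$ of positive measure, and put $u=1_F/\mu(F)-1_G/\mu(G)$. Since the support of $\mu$ is unbounded, there are functions $v_m\ge0$ that vanish on $D_m$ and have $\|v_m\|_p=1$. Define
$$K_m(x,z)=H_m(x,z)+v_m(x)u(z).$$

By Hölder's inequality, $|\alpha|_m$ has norm at most $1+\|u\|_q$, where $1/p+1/q=1$. This gives A.1. Since $\int u\,d\mu=0$, we have $\alpha_m(1)=1$, which gives A.2. For compact $C$ and large $m$, $K_m=H_m$ on $C\times C$, and $H_m$ vanishes when $|x-z|>\sqrt d/m$. This gives A.4.

Nevertheless,
$$\alpha_m(1_F)-1_F=[\beta_m(1_F)-1_F]+v_m$$
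has norm tending to one. Take $f=1_F/\mu(F)$. ∎

PROOF OF PROPOSITION 2.2. Here $\alpha_m(g)(x)=\int k_m(u)g(x+u)\,du$, so Minkowski's integral inequality gives $\|\alpha_m\|\le\int|k_m|$. Let $\tau_m=\int_{|u|>\delta}|k_m|$.

For $x\notin A^\delta$, only $|u|>\delta$ contributes to $\alpha_m(1_A)(x)$. By the same inequality, the norm in L.1 is at most $\tau_m\lambda(A)^{1/p}$. For $x\in A$,
$$|\alpha_m(1_{A^\delta})(x)-1|\le\tau_m+\Big|\int k_m-1\Big|,$$
which gives L.2. Apply Theorem 2.1. ∎

PROOF OF PROPOSITION 2.3. Averaging over cells is a contraction, by Jensen's inequality. Once all diameters are at most $\delta$, every cell that meets $A$ is contained in $A^\delta$. The norms in L.1 and L.2 are then zero, and Theorem 2.1 applies. ∎

### 5.2 *Proofs of Section 3*

PROOF OF THEOREM 3.1. Assume B.1. Let $Y_i=K_{m_n}(\cdot,X_i)-K_{m_n}(\cdot,X_i')$, where $\{X_i'\}$ is an independent copy of the sample. Let $\epsilon_i$ be independent symmetric signs, independent of both samples. By Jensen's inequality and symmetry,
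$$E\|nV_n\|_p^\gamma\le E\Big\|\sum_i\epsilon_iY_i\Big\|_p^\gamma.$$
Khintchine's inequality states that $E|\sum\epsilon_ia_i|^p\le b_p^p(\sum a_i^2)^{p/2}$ for real $a_i$, with $b_p$ depending only on $p$ (Ledoux and Talagrand (1991), Lemma 4.1). Apply it at each $x$, conditionally on the $Y_i$. Since $\gamma\le p$ and $\gamma\le2$,
$$E_\epsilon\Big\|\sum_i\epsilon_iY_i\Big\|_p^\gamma\le b_p^\gamma\Big\|\Big(\sum_iY_i^2\Big)^{1/2}\Big\|_p^\gamma\le b_p^\gamma\Big\|\sum_i|Y_i|^\gamma\Big\|_{p/\gamma}\le b_p^\gamma\sum_i\|Y_i\|_p^\gamma.$$
Therefore $E\|V_n\|_p^\gamma\le(2b_p)^\gamma n^{1-\gamma}E\|Z_n\|_p^\gamma\to0$.

Under B.2, $E|V_n(x)|^p\le(E[Z_n(x)^2]/n)^{p/2}\to0$ almost everywhere. Tonelli's theorem and dominated convergence give $E\|V_n\|_p^p\to0$. ∎

PROOF OF THEOREM 3.2. We use the inequality of McDiarmid (1989). If $W$ is a function of independent variables, and changing the $i$th variable alters $W$ by at most $c_i$, then
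$$P(|W-EW|\ge t)\le2\exp\Big(-2t^2\Big/\sum_ic_i^2\Big).$$
The observations lie almost surely in $\{z:\|K_{m_n}(\cdot,z)\|_p\le M_n\}$. On this set we may take $W=\|V_n\|_p$ and $c_i=2M_n/n$. Writing $a_n=E\|V_n\|_p$, we obtain
$$P\big(\big|\|V_n\|_p-a_n\big|\ge t\big)\le2\exp\{-nt^2/(2M_n^2)\},$$
which is summable for every $t>0$. Both $\|V_n\|_p-a_n$ and $\|V_n\|_p$ thus tend to zero in probability, so $a_n\to0$. It follows that $\sum_nP(\|V_n\|_p>2t)<\infty$. The Borel–Cantelli lemma gives almost sure convergence. ∎

PROOF OF COROLLARY 3.1. In (1.1), apply Theorem 2.2 to the bias and Theorems 3.1 and 3.2 to the variation. ∎

## References

Altomare, F. (2010). Korovkin-type theorems and approximation by positive linear operators, *Surveys in Approximation Theory*, **6**, 92–164; arXiv:1009.2601.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*, Wiley, New York.

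Higson, N. and Roe, J. (2000). *Analytic K-Homology*, Oxford University Press, Oxford.

Lebesgue, H. (1909). Sur les intégrales singulières, *Annales de la Faculté des Sciences de Toulouse* (3), **1**, 25–117.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer, Berlin.

McDiarmid, C. (1989). On the method of bounded differences, *Surveys in Combinatorics*, 148–188, Cambridge University Press, Cambridge.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed., McGraw-Hill, New York.

Vidal-Sanz, J. M. and Delgado, M. A. (2004). Universal consistency of delta estimators, *Annals of the Institute of Statistical Mathematics*, **56**, 791–818.

Walter, G. and Blum, J. (1979). Probability density estimation using delta sequences, *Annals of Statistics*, **7**, 328–340.

Whittle, P. (1958). On the smoothing of probability density functions, *Journal of the Royal Statistical Society, Series B*, **20**, 334–343.
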